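\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\NF}{\texttt{NearFeasible}$_+$}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ex}{\mathit{ex}}
\newcommand{\bp}{\mathit{bp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of a Capacity Violation: Approximation Thresholds and Running Times for Near-Feasible Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a {\sc Stable Fixtures} instance has no stable matching, a planner must exceed some capacities or accept some blocking pairs. Glitzner recently showed that a simple algorithm, which raises one capacity on each odd cycle of a stable partition, is optimal when all incentives to deviate count equally. He asked which richer incentive models remain tractable, and also gave an $O(n^{2k+2})$-time algorithm for finding a capacity-respecting matching of $n$ agents with $k$ blocking pairs.

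We use one construction to bound how far both results can be improved. If an agent pays $\alpha>0$ per blocking pair and $\beta>0$ per unit of excess, then, unless ${\sf P}={\sf NP}$, the best polynomial-time approximation ratio is exactly $\max\{1,\beta/\alpha\}$, for both the total and the largest individual cost. We find the exact ratio for every finite menu of agent-dependent prices, and for capacity changes measured relative to capacity. The odd-cycle algorithm attains it in each case. We also find a matching with $k$ blocking pairs in $O(n^{(1+\gamma)k+2})$ time when capacities are at most $n^\gamma$, which gives $O(n^{k+2})$ for {\sc Stable Roommates}. Under the Clique hypothesis, for fixed $k\ge4$ and rational $\gamma\in[0,1]$, no combinatorial algorithm has exponent below $(1+\gamma)k$.
\end{abstract}

\section{Introduction}

In the {\sc Stable Fixtures} problem ({\sc sf}), each agent ranks all other agents and may have several partners, up to a capacity \cite{IS}. The case of unit capacities is the {\sc Stable Roommates} problem ({\sc sr}). Stable matchings need not exist in either model. The obstruction is described by a stable partition: an instance is unsolvable precisely when such a partition has an odd cycle of length at least 3 \cite{Tan,GSP}. A planner may respond by tolerating blocking pairs, which gives \emph{almost-stable} matchings \cite{ABM}, or by changing capacities, which gives \emph{near-feasible} stable matchings \cite{NV}.

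Glitzner \cite{Gl} put both responses on one scale. An agent has one \emph{blocking entry} for each blocking pair containing it, and one for each partner beyond its capacity. The least possible number of blocking entries turns out to be the number of odd cycles. It is attained by the algorithm \NF, which raises one capacity on each odd cycle. The same algorithm minimises the largest number of entries of an agent, as well as the total and the largest capacity change. When capacities must be respected the problem becomes {\sf NP}-hard, and \cite{Gl} solves it in $O(n^{b+2})$ time, where $b$ is the optimal number of entries.

The positive results assume that all entries are equally harmful. Section 7.1 of \cite{Gl} questions this assumption. An unwanted partner may be a greater burden than a missed opportunity, and one more partner matters less to an agent who already has many. That section considers a price $\alpha$ for entries from blocking pairs and a price $\beta$ for entries from capacity violations. It observes that minimising the largest individual cost is {\sf NP}-hard for $\beta>\alpha$, and that minimising the total cost is {\sf NP}-hard for $\beta\ge n^2\alpha$. Finding richer models that are tractable is left open.

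\NF{} ignores prices altogether, so one would expect an algorithm that reads them to have a better guarantee. We show that, in polynomial time, none does unless ${\sf P}={\sf NP}$.

\subsection{Contributions and Structure}

Our main results are the following.
\begin{enumerate}
\item \emph{Capacity violations are hard to avoid.} Suppose that an {\sc sr} instance with $q$ odd cycles has a capacity-respecting matching with only $q$ blocking entries, at most one per agent. \NF{} makes $q$ violations. For every $\eps\in(0,\frac12)$, it is {\sf NP}-hard to save more than $q^\eps$ of them, even if each agent may be in any number of blocking pairs below $n^{1/2-\eps}$ (Theorem~\ref{thm:savings}).

\item \emph{Exact thresholds for prices.} Let each agent's prices $(\alpha,\beta)$ come from a fixed finite menu of positive rational pairs, and let $\rho$ be the largest $\beta$ divided by the smallest price of either kind. For both the total and the largest individual cost, \NF{} is a $\rho$-approximation. If $\rho>1$, every smaller constant ratio is {\sf NP}-hard, even for {\sc sr} (Theorem~\ref{thm:prices}). This classifies the tractable menus.

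\item \emph{Exact thresholds for relative changes.} If changing a capacity $c$ by one costs $1/c$ and capacities are at most a constant $d\ge2$, the threshold is exactly $d$. With unbounded capacities it is $(1-o(1))n$ (Theorem~\ref{thm:relative}).

\item \emph{The exponent of exact computation.} A matching with the minimum number $k$ of blocking pairs can be found in $O(C^kn^2)$ time, where $C$ is the total capacity (Theorem~\ref{thm:algorithm}). For {\sc sr} this improves the bound $O(n^{2k+2})$ of \cite{ABM} to $O(n^{k+2})$. Under the Clique hypothesis, for fixed $k\ge4$ and capacities up to $n^\gamma$ with rational $\gamma\in[0,1]$, the exponent is optimal among combinatorial algorithms up to the additive 2 (Corollary~\ref{cor:exponent}). In this sense the exponent $b=2k$ in \cite{Gl} is necessary for general {\sc sf}, although it can be halved for bounded capacities.
\end{enumerate}

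Section~\ref{sec:background} gives definitions and the known results that we use. Section~\ref{sec:construction} presents the construction behind all of our lower bounds. Section~\ref{sec:weighted} derives the approximation thresholds, and Section~\ref{sec:exact} treats exact algorithms. Section~\ref{sec:conclusion} summarises the results and their limitations.

\section{Background}
\label{sec:background}

An {\sc sf} \emph{instance} $I=(A,\succ,c)$ has $n$ agents. Each agent $a$ has a strict ranking $\succ_a$ of all other agents and a capacity $c_a\in\{1,\dots,n-1\}$. By convention every agent ranks itself last. We write $C=\sum_ac_a$. A \emph{near-feasible matching} is any set $M$ of pairs of distinct agents, and $M(a)$ is the set of partners of $a$ in $M$.

\begin{definition}[Blocking Entries \cite{Gl}]
Agent $a$ \emph{wants} $a'$ if fewer than $c_a$ members of $M(a)$ are ranked above $a'$ by $a$. A pair outside $M$ is \emph{blocking} if its agents want each other. Let $\bp(M)$ be the set of blocking pairs and $\bp_a(M)$ the set of those containing $a$. The \emph{excess} of $a$ is $\ex_a(M)=\max\{0,|M(a)|-c_a\}$, and $\ex(M)=\sum_a\ex_a(M)$. Agent $a$ has $|\bp_a(M)|+\ex_a(M)$ \emph{blocking entries}.
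\end{definition}

The total number of blocking entries is thus $2|\bp(M)|+\ex(M)$. We call $M$ a \emph{matching} if $\ex(M)=0$. A matching without blocking pairs is \emph{stable}, and $I$ is \emph{solvable} if it has a stable matching. Modified capacities may take any value in $\{0,\dots,n-1\}$.

\begin{definition}[GSP \cite{GSP}]
A \emph{generalised stable partition} (GSP) is a collection $\Pi$ of cyclic permutations of subsets of $A$, distinct except for fixed points, with the following properties.
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=3em]
\item In each cycle, every agent weakly prefers its successor to its predecessor.
\item If two distinct agents each strictly prefer the other to one of their own predecessors, then they form a transposition of $\Pi$.
\item Every agent $a$ lies in exactly $c_a$ cycles.
\item For any two distinct agents, one is the successor of the other at most twice in total.
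\end{enumerate}
The \emph{support} $\supp(\Pi)$ is the set of pairs of distinct agents that are consecutive in some cycle.
\end{definition}

By (F3), $|\supp(\Pi)|\le C$. From now on, an \emph{odd cycle} is a cycle of odd length at least 3.

\begin{theorem}[\cite{GSP,IS}]
\label{thm:gsp}
Every instance $I$ has a GSP, and one can be computed in $O(n^3)$ time. All GSPs of $I$ have the same odd cycles; let $\odd(I)$ be their number. The instance is solvable if and only if $\odd(I)=0$. In $O(n^2)$ time, the Irving--Scott algorithm finds a stable matching or reports that there is none.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.6, Proposition 4.8, Theorem 4.9]{Gl}}]
\label{thm:known}
Let $I$ be an {\sc sf} instance.
\begin{enumerate}[label=\textup{(\alph*)}]
\item In $O(n^3)$ time, \NF{} raises the capacities of $\odd(I)$ agents by one each and returns a stable matching of the new instance. With respect to $I$, it has no blocking pairs, these agents have excess one, and all others have excess zero.
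\item Every near-feasible matching has at least $\odd(I)$ blocking entries.
\item If $(A,\succ,c')$ is solvable, then $\sum_a|c'_a-c_a|\ge\odd(I)$.
\end{enumerate}
\end{theorem}

We write $\cl(G)$ for the size of a largest clique of a graph $G$.

\begin{theorem}[\cite{Has,Zuc}]
\label{thm:clique}
For every $\delta\in(0,\frac12)$, it is {\sf NP}-hard to distinguish $N$-vertex graphs with $\cl\ge N^{1-\delta}$ from those with $\cl\le N^\delta$.
\end{theorem}

\subsection{Motivating Example}

The cheapest repair need not take place on the odd cycles.

\begin{example}
Consider eight agents of capacity one whose lists begin as follows.
\[
\begin{array}{llll}
h:\ h',\,a_1 \qquad& a_1:\ h,\,a_2,\,a_3 \qquad& a_2:\ a_3,\,a_1 \qquad& a_3:\ a_1,\,a_2\\
h':\ h,\,a_1' & a_1':\ h',\,a_2',\,a_3' & a_2':\ a_3',\,a_1' & a_3':\ a_1',\,a_2'
\end{array}
\]
The GSP $(h\;h')(a_1\;a_2\;a_3)(a_1'\;a_2'\;a_3')$ has two odd cycles, so \NF{} pays $2\beta$. The matching $\{\{h,a_1\},\{a_2,a_3\},\{h',a_1'\},\{a_2',a_3'\}\}$ is blocked only by $\{h,h'\}$, so it costs $2\alpha$.
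\end{example}

Our construction offers each odd cycle many such repairs, but makes the repairs of different cycles interfere with one another.

\subsection{Related Work}

Near-feasibility goes back to Nguyen and Vohra \cite{NV}. For {\sc sf}, algorithms that change each capacity by at most one were given by Cs\'aji \cite{Cs} and by Glitzner and Manlove \cite{GSP}, and Glitzner \cite{Gl} proved the latter optimal. Our work starts from that paper. B\'erczi, Cs\'aji and Kir\'aly \cite{BCK} showed that deleting agents to make an {\sc sr} instance solvable is inapproximable when deletion costs may be 0 or 1. Their argument relies on zero costs, whereas we seek the exact ratio for positive costs.

Abraham, Bir\'o and Manlove \cite{ABM} proved that the minimum number $k$ of blocking pairs in {\sc sr} is {\sf NP}-hard to approximate within $n^{1/2-\eps}$. They also gave the $O(n^{2k+2})$ algorithm, which is the fastest for fixed $k$ that we know of. Chen, Hermelin, Sorge and Yedidsion \cite{CHSY} proved {\sf W[1]}-hardness and ruled out time $f(k)n^{o(k)}$ under the Exponential Time Hypothesis, which leaves the constant in the exponent open. Chen, Roy and Simola \cite{CRS} extended the {\sf W[1]}-hardness to approximation. Glitzner and Manlove \cite{Minimax} showed that it is {\sf NP}-complete to decide whether some matching has at most one blocking pair per agent. That result yields hardness below $\min\{2,\beta/\alpha\}$ for the largest individual cost. These results all concern capacity-respecting matchings, so they do not say how many violations are needed to get rid of the blocking pairs.

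Our construction borrows several ideas. Attaching a preference cycle to an agent to force it to be matched elsewhere is standard; see, for example, \cite{BCK}. Parity forces an agent into many blocking pairs in \cite{Minimax}, and we get this effect from the classical cyclic Latin square profile. Encoding the choice of a vertex in the position of a blocking pair follows \cite{CHSY}. Amplifying conflicts along alternating paths is in the spirit of \cite{BMM}, and grouping clique vertices into tuples is the device of \cite{NP}. The new point is that each odd cycle is accounted for separately, so the lower bound survives capacity violations elsewhere in the instance.

\section{Encoding Cliques in Odd Cycles}
\label{sec:construction}

We now build an instance in which the number of violations that can be avoided is bounded by the clique number of a given graph.

\subsection{The Construction}

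The input has three parts:
\begin{itemize}
\item a graph $G$ whose vertices are partitioned into non-empty independent sets $V_1,\dots,V_q$, called \emph{classes};
\item a graph $H$ without isolated vertices such that $V(H)\supseteq V(G)$;
\item an integer $T\ge1$.
\end{itemize}
Two vertices of $G$ \emph{conflict} if they lie in different classes and are not adjacent in $G$. The instance $I(G,H,T)$ has the following agents.
\begin{itemize}
\item For each $u\in V(H)$ there is a \emph{hub} $h_u$ of capacity $\deg_H(u)$. All other agents have capacity one.
\item For each $v\in V(G)$ and $1\le s\le T$ there are agents $x_v^s$ and $y_v^s$. For each class $V_i$ there is an agent $z_i$. The agents $y_v^s$ and $z_i$ are called \emph{anchors}.
\item For each anchor $w$ there are agents $r_1^w,\dots,r_{2T}^w$. Together with $r_0^w=w$ they form the \emph{ring} of $w$. Ring indices are taken modulo $2T+1$.
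\end{itemize}
For $v\in V_i$, put $x_v^0=h_v$ and $y_v^{T+1}=z_i$. The preference lists begin as below, where $1\le s\le T$, $1\le j\le 2T$, and square brackets denote an arbitrary order.
\begin{align*}
h_u&:\quad [\,h_{u'}: uu'\in E(H)\,],\ \ y_u^1 \qquad\text{(the last entry only if $u\in V(G)$)}\\
x_v^s&:\quad y_v^s,\ \ [\,x_u^t: u\text{ conflicts with }v,\ 1\le t\le T\,],\ \ y_v^{s+1}\\
w=y_v^s&:\quad x_v^{s-1},\ \ x_v^s,\ \ r_1^w,\dots,r_{2T}^w\\
w=z_i&:\quad [\,x_v^T: v\in V_i\,],\ \ r_1^w,\dots,r_{2T}^w\\
r_j^w&:\quad r_{j+1}^w,\ r_{j+2}^w,\dots,r_{j+2T}^w
\end{align*}
We call the displayed entries \emph{listed}; this relation is symmetric. Each list is completed by appending the unlisted agents in any order. The \emph{district} $D_i$ consists of $z_i$, the agents $x_v^s,y_v^s$ with $v\in V_i$ and $1\le s\le T$, and the rings of these anchors. The districts partition the agents other than hubs. Since $q\le|V(G)|$, the number of agents satisfies
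\begin{equation}
\label{eq:size}
|V(H)|\le n\le |V(H)\setminus V(G)|+2(T+1)^2|V(G)|.
\end{equation}

Within a ring, we say that $r_j$ gives \emph{position} $s$ to $r_{j+s}$, for $1\le s\le 2T$. The positions that two ring agents give each other sum to $2T+1$. Hence:
\begin{equation}
\label{eq:ring}
\text{of any two agents in a ring, one gives the other a position of at least $T+1$.}
\end{equation}
Let $R_w=\{\{r_j^w,r_{j+T}^w\}:1\le j\le T\}$. This matches all agents in the ring except $w$, each to an agent in position $T$ or $T+1$.

\subsection{Properties of the Construction}

Throughout this subsection, $I=I(G,H,T)$. We first count its odd cycles.

\begin{lemma}
\label{lem:odd}
$\odd(I)=q$.
\end{lemma}
\begin{proof}
Let $\Pi$ contain the transpositions $(h_u\;h_{u'})$ for $uu'\in E(H)$, the transpositions $(x_v^s\;y_v^s)$ for $1\le s\le T$, and the pairs of $R_w$ for each anchor $w=y_v^s$. On the ring of each $z_i$, add the permutation $r_j\mapsto r_{j+T}$. It is a single cycle of length $2T+1$, since $T$ and $2T+1$ are coprime. In it, successors have position $T$ and predecessors have position $T+1$. So (F1) holds, and (F3) and (F4) are immediate.

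All predecessors are listed, so a pair violating (F2) must be listed. Each hub, and each agent $x_v^s$, forms transpositions with its $c_a$ best choices, so it lies in no violating pair. Every other listed pair lies within a ring. The predecessor of a ring agent either has position at most $T+1$ or is ranked above the whole ring. By \eqref{eq:ring}, (F2) holds for these pairs too. Thus $\Pi$ is a GSP with $q$ odd cycles.
\end{proof}

A clique that meets every class lets us move all instability to the hubs.

\begin{lemma}
\label{lem:yes}
Let $K$ be a clique of size $q$ in $G$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a near-feasible matching $M_K$ without blocking pairs in which the hubs $h_v$, $v\in K$, have excess one and all other agents have excess zero. It is stable once the capacities of these hubs are raised by one.
\item If $K$ is partitioned into edges of $H$, then there is a matching whose blocking pairs are exactly the corresponding $q/2$ disjoint pairs of hubs.
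\end{enumerate}
\end{lemma}
\begin{proof}
The clique has one vertex in each class. Let $M_K$ consist of
\begin{itemize}
\item $\{h_u,h_{u'}\}$ for all $uu'\in E(H)$, and $R_w$ for all anchors $w$;
\item $\{x_v^s,y_v^s\}$ for $v\in V(G)\setminus K$ and $1\le s\le T$;
\item $\{x_v^s,y_v^{s+1}\}$ for $v\in K$ and $0\le s\le T$.
\end{itemize}
Every agent in a district has exactly one partner, and the excesses are as stated in (a). Each agent has at least as many listed partners as its capacity, so no unlisted pair blocks. The listed pairs outside $M_K$ are of the following kinds.
\begin{itemize}
\item The pair $\{h_v,y_v^1\}$ with $v\notin K$. The hub is filled by better partners.
\item A pair containing $x_v^s$ with $v\notin K$ and $s\ge1$. This agent has its first choice. As $K$ is a clique, this case covers all pairs that arise from conflicts.
\item The pair $\{x_v^s,y_v^s\}$ with $v\in K$ and $1\le s\le T$. Here $y_v^s$ has its first choice.
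\item A pair within a ring. The anchor has a partner that it ranks above the ring, and the others have partners in position at most $T+1$. So the pair does not block, by \eqref{eq:ring}.
\end{itemize}
A hub $h_v$ with $v\in K$ is matched to all of its $\deg_H(v)+1$ listed agents. Raising its capacity by one therefore creates no blocking pair. This proves (a).

For (b), remove the $q/2$ pairs of hubs from $M_K$. Every agent now has exactly as many partners as its capacity, all of them listed. The four cases above are unaffected, so only the removed pairs can block. They do block, because each $h_v$ with $v\in K$ prefers the removed partner to $y_v^1$.
\end{proof}

The converse is the main lemma. It assumes nothing about the hubs or about the districts outside $J$.

\begin{lemma}
\label{lem:no}
Let $M$ be a near-feasible matching of $I$, let $J\subseteq\{1,\dots,q\}$, and put $D=\bigcup_{i\in J}D_i$. Suppose that every agent in $D$ has at most one partner and forms blocking pairs with fewer than $T$ agents of $D$. Then $|J|\le\cl(G)$.
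\end{lemma}
\begin{proof}
We first claim that every anchor $w\in D$ has a listed partner outside its ring. Suppose not. Then every agent of this ring that has no partner in the ring wants all other agents of the ring. The ring has odd size, so there is such an agent, say $r_j$. Any other such agent blocks with $r_j$. The remaining agents of the ring form pairs $\{r_{j+s},r_{j+t}\}\in M$ with $1\le s<t\le2T$. In such a pair, $r_{j+t}$ gives position $2T+1-t$ to $r_j$ and the worse position $2T+1-t+s$ to its partner. So $r_{j+t}$ blocks with $r_j$. Hence at least half of the other $2T$ agents in the ring block with $r_j$, a contradiction.

Now let $i\in J$. By the claim, $z_i=y_v^{T+1}$ is matched to $x_v^T$ for some $v=v_i\in V_i$. If $1\le s\le T$ and $x_v^s$ is matched to $y_v^{s+1}$, then $x_v^s$ has no other partner. The claim then forces $y_v^s$ to be matched to $x_v^{s-1}$. By downward induction, the only partner of $x_v^s$ is $y_v^{s+1}$, for every $1\le s\le T$.

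Suppose that $v_i$ and $v_{i'}$ conflict for some $i,i'\in J$. Then $x_{v_i}^1$ and $x_{v_{i'}}^t$ prefer each other to their partners for every $1\le t\le T$. This puts $x_{v_i}^1$ in $T$ blocking pairs within $D$, a contradiction. So $\{v_i:i\in J\}$ is a clique.
\end{proof}

\subsection{The Hardness of Avoiding Capacity Violations}

We need Theorem~\ref{thm:clique} in a form that suits Lemma~\ref{lem:yes}(b).

\begin{lemma}
\label{lem:gap}
Fix $\eps>0$. Given a graph $G$ with classes $V_1,\dots,V_q$ and a perfect matching $L$ of $G$, it is {\sf NP}-hard to distinguish the following cases, even when $q$ exceeds any given constant.
\begin{enumerate}[leftmargin=3em]
\item[\textup{(Y)}] Some clique of size $q$ is partitioned into edges of $L$.
\item[\textup{(N)}] $\cl(G)\le q^\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\delta\in(0,\frac12)$ with $\delta<\eps(1-\delta)$. Let $G_0$ be an $N$-vertex input for Theorem~\ref{thm:clique}, where we may assume that $N$ is large. Put $q=2\lceil N^{1-\delta}\rceil$ and $V_i=V(G_0)\times\{i\}$. Let $L$ join $(v,2j-1)$ to $(v,2j)$ for all $v$ and $j$. The edges of $G$ are those of $L$, together with all pairs $(u,i)(v,i')$ such that $uv\in E(G_0)$ and $\lceil i/2\rceil\ne\lceil i'/2\rceil$.

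A clique $v_1,\dots,v_{q/2}$ of $G_0$ gives the clique $\bigcup_j\{(v_j,2j-1),(v_j,2j)\}$ required in (Y). Conversely, in a clique of $G$ each first coordinate occurs at most twice, and distinct first coordinates are adjacent in $G_0$. So $\cl(G_0)\le N^\delta$ implies $\cl(G)\le2N^\delta\le q^\eps$.
\end{proof}

\begin{theorem}
\label{thm:savings}
Fix $\eps\in(0,\frac12)$. Given an {\sc sr} instance $I$ with $n$ agents and $q=\odd(I)$, it is {\sf NP}-hard to distinguish the following cases.
\begin{itemize}
\item Some matching has exactly $q$ blocking entries, with at most one per agent.
\item Every near-feasible matching in which each agent is in fewer than $n^{1/2-\eps}$ blocking pairs has excess at least $q-q^\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $G$ and $L$ from Lemma~\ref{lem:gap}, and put $m=|V(G)|\ge8$, $t=\lceil1/\eps\rceil$ and $T=m^t$. The instance $I(G,L,T)$ has unit capacities and, by Lemma~\ref{lem:odd}, has $q$ odd cycles. By \eqref{eq:size}, $n\le8T^2m\le m^{2t+2}$. So the instance has polynomial size and $T\ge n^{1/2-\eps}$.

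In case (Y), apply Lemma~\ref{lem:yes}(b). In case (N), let each agent be in fewer than $T$ blocking pairs of $M$, and let $J$ index the districts in which no agent has excess. Lemma~\ref{lem:no} gives $|J|\le q^\eps$. Each of the other districts contributes at least one to $\ex(M)$.
\end{proof}

In the first case, the instance is as close to solvable as Theorem~\ref{thm:known}(b) allows. Even so, an efficient algorithm that keeps the blocking pairs of each agent below $n^{1/2-\eps}$ must sometimes make almost as many violations as \NF, unless ${\sf P}={\sf NP}$.

\section{Weighted Incentives}
\label{sec:weighted}

We now apply the construction to two of the models proposed in \cite[Section 7.1]{Gl}.

\subsection{Prices for Blocking Entries}

\begin{definition}[Price Menu]
A \emph{menu} is a finite non-empty set $P$ of pairs of positive rationals. A \emph{$P$-priced instance} is an {\sc sf} instance with a pair $(\alpha_a,\beta_a)\in P$ for each agent $a$. The \emph{cost} of $a$ in a near-feasible matching $M$ is $\alpha_a|\bp_a(M)|+\beta_a\ex_a(M)$. The \emph{aggregate} objective is to minimise the sum of these costs, and the \emph{individual} objective is to minimise their maximum. Let
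\[
\beta^*=\max_{(\alpha,\beta)\in P}\beta,\qquad \mu=\min_{(\alpha,\beta)\in P}\min\{\alpha,\beta\},\qquad \rho(P)=\beta^*/\mu .
\]
\end{definition}

The menu $\{(1,1)\}$ gives the problems MADI$_\infty$ and MIDI$_\infty$ of \cite{Gl}.

\begin{theorem}
\label{thm:prices}
For every fixed menu $P$ and both objectives, \NF{} is a $\rho(P)$-approximation algorithm. If $\rho(P)>1$, then approximation within any constant smaller than $\rho(P)$ is {\sf NP}-hard, even when all capacities are one.
\end{theorem}
\begin{proof}
On solvable instances \NF{} has cost zero. Otherwise, by Theorem~\ref{thm:known}(a), its aggregate cost is at most $\beta^*\odd(I)$ and its individual cost is at most $\beta^*$. Every entry costs at least $\mu$. By Theorem~\ref{thm:known}(b), the respective optima are at least $\mu\odd(I)$ and $\mu$. This proves the upper bound.

For the lower bound, choose a pair $(\alpha^*,\beta^*)\in P$ and let $T=\lceil\beta^*/\alpha^*\rceil$. Take $G$ and $L$ from Lemma~\ref{lem:gap} with $\eps=\frac12$, and form $I(G,L,T)$. Give all agents in districts the prices $(\alpha^*,\beta^*)$. Give all hubs a pair $(\alpha',\beta')\in P$ with $\min\{\alpha',\beta'\}=\mu$.

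In case (Y), use Lemma~\ref{lem:yes}(a) if $\beta'=\mu$, and Lemma~\ref{lem:yes}(b) otherwise. Exactly $q$ hubs pay $\mu$ each, and nobody else pays anything. The two optima are thus at most $\mu q$ and $\mu$.

In case (N), let $M$ be any near-feasible matching. Let $J$ index the districts in which every agent has cost below $\beta^*$. Such an agent has no excess, and it is in fewer than $T$ blocking pairs because $T\alpha^*\ge\beta^*$. Lemma~\ref{lem:no} gives $|J|\le\sqrt q$. So at least $q-\sqrt q$ agents pay at least $\beta^*$ each, and the two optima are at least $\beta^*(q-\sqrt q)$ and $\beta^*$. Both gaps are at least $\rho(P)(1-1/\sqrt q)$, and $q$ may be taken arbitrarily large.
\end{proof}

This answers the tractability question of \cite{Gl} for all menus.

\begin{corollary}
Assume that ${\sf P}\ne{\sf NP}$, and consider either objective. It can be minimised in polynomial time on $P$-priced instances if and only if all pairs in $P$ have the same $\beta$ and none has $\alpha<\beta$. For $P=\{(\alpha,\beta)\}$, the best constant approximation ratio achievable in polynomial time is $\max\{1,\beta/\alpha\}$.
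\end{corollary}

So the case $\alpha=\beta$ solved in \cite{Gl} lies exactly on the boundary of tractability. Blocking pairs can be made dearer at no computational cost. Any surcharge on a violation, even for one type of agent, appears in full in the approximation ratio.

\subsection{Relative Capacity Modifications}

We next formalise the suggestion in \cite{Gl} that large capacities should be changed in preference to small ones.

\begin{definition}[Relative Modification]
Let $c'$ be a capacity function such that $(A,\succ,c')$ is solvable. Its \emph{aggregate relative cost} is $\sum_a|c'_a-c_a|/c_a$, and its \emph{individual relative cost} is $\max_a|c'_a-c_a|/c_a$.
\end{definition}

\begin{theorem}
\label{thm:relative}
The following hold for minimising either relative cost.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If all input capacities are at most $d$, then \NF{} is a $d$-approximation algorithm. In particular, it is always an $(n-1)$-approximation algorithm.
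\item For each fixed $d\ge2$, approximation within any constant smaller than $d$ is {\sf NP}-hard on instances with capacities at most $d$.
\item For each $\eps\in(0,1)$, approximation within $(1-\eps)n$ is {\sf NP}-hard on general instances.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), we may assume that $I$ is unsolvable. The aggregate and individual costs of \NF{} are at most $\odd(I)$ and $1$. By Theorem~\ref{thm:known}(c), the optima are at least $\odd(I)/d$ and $1/d$.

For the lower bounds, take $G$ from Lemma~\ref{lem:gap} with exponent $\frac12$, and let $m=|V(G)|$. For (b), let $H$ join each vertex of $G$ to $d$ new leaves of its own. For (c), put $d=m^2$ and let $H$ be the complete bipartite graph between $V(G)$ and $d$ new vertices. In both cases, the capacities in $I(G,H,1)$ are at most $d$, and each hub $h_v$ with $v\in V(G)$ has capacity exactly $d$.

In case (Y), Lemma~\ref{lem:yes}(a) gives a modification with costs $q/d$ and $1/d$. In case (N), let $M$ be a stable matching for some capacities $c'$, and let $J$ index the districts in which no capacity is changed. Each agent in these districts has at most one partner. No two of them block $M$ with respect to $c$, since they would then block it with respect to $c'$. Lemma~\ref{lem:no} gives $|J|\le\sqrt q$. So at least $q-\sqrt q$ agents of capacity one are modified, and the costs are at least $q-\sqrt q$ and $1$.

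Both gaps are at least $d(1-1/\sqrt q)$, which proves (b). In (c), \eqref{eq:size} gives $n\le m^2+8m$, so the gap is $(1-o(1))n$ as $q$ grows.
\end{proof}

\section{Exact Algorithms and Their Exponent}
\label{sec:exact}

We turn to capacity-respecting matchings with few blocking entries, called MADI$_{\{c\}}$ matchings in \cite{Gl}. The algorithms of \cite{ABM,Gl} guess each blocking pair among all pairs of agents. We show that it suffices to search the support of a GSP, and then that our construction limits any further improvement.

\subsection{Branching on a Stable Partition}

For a pair $e$, let $I^e$ be obtained from $I$ by moving each agent of $e$ to the end of the other's list. Subscripts below indicate the instance in which blocking pairs are taken.

\begin{lemma}
\label{lem:demote}
Let $e$ be a pair of agents of $I$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $e\in\bp_I(M)$, then some $M'$ has $\ex(M')=\ex(M)$ and $\bp_{I^e}(M')=\bp_I(M)\setminus\{e\}$.
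\item For every $M'$, the set $M=M'\setminus\{e\}$ has $\ex(M)\le\ex(M')$ and $\bp_I(M)\subseteq\bp_{I^e}(M')\cup\{e\}$.
\item If $\Pi$ is a GSP of $I$ and $e\notin\supp(\Pi)$, then $\Pi$ is a GSP of $I^e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $M=M'\setminus\{e\}$ and $\{a,a'\}\ne e$. The partners that $a$ ranks above $a'$ are the same for $M$ in $I$ as for $M'$ in $I^e$. So $\{a,a'\}$ blocks in one setting if and only if it blocks in the other. This proves (b).

For (a), let $M'=M\cup\{e\}$ if both agents of $e$ have spare capacity in $M$, and let $M'=M$ otherwise. The excess is unchanged. In $I^e$, either $e\in M'$ or one agent of $e$ is filled by partners that it prefers to the other. So $e$ does not block, and the previous paragraph deals with all other pairs.

For (c), no agent has moved one of its successors or predecessors, so (F1) is preserved. For the same reason, if $a$ prefers $a'$ to one of its predecessors in $I^e$, then it does so in $I$. Hence (F2) is preserved. Conditions (F3) and (F4) do not involve preferences.
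\end{proof}

Let $E_k(I)$ be the least excess of a near-feasible matching with at most $k$ blocking pairs. These numbers describe the whole trade-off between the two kinds of instability. By Theorem~\ref{thm:known}, $E_0(I)=\odd(I)$.

\begin{lemma}
\label{lem:recurrence}
For every $k\ge1$ and every GSP $\Pi$ of $I$,
\[
E_k(I)=\min\Bigl\{\odd(I),\ \min_{e\in\supp(\Pi)}E_{k-1}(I^e)\Bigr\}.
\]
\end{lemma}
\begin{proof}
The inequality ``$\le$'' follows from $E_k(I)\le E_0(I)$ and Lemma~\ref{lem:demote}(b). For the converse, let $M$ attain $E_k(I)$. If some $e\in\bp(M)$ lies in $\supp(\Pi)$, then Lemma~\ref{lem:demote}(a) gives $E_{k-1}(I^e)\le\ex(M)$.

Otherwise, apply parts (a) and (c) of that lemma to the blocking pairs of $M$, one after another. We obtain an instance $I^*$ that still has $\Pi$ as a GSP, and a near-feasible matching of $I^*$ with excess $\ex(M)$ and no blocking pairs. Theorem~\ref{thm:known}(b) gives $\ex(M)\ge\odd(I^*)=\odd(I)$.
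\end{proof}

Algorithm~\ref{alg:branch} uses this recurrence to test whether $E_k(I)=0$.

\begin{algorithm}[htb]
\caption{\textsc{Branch}$(I,k)$: a matching with at most $k$ blocking pairs, or None}
\label{alg:branch}
\begin{algorithmic}[1]
\State $M\gets\textsf{IrvingScott}(I)$
\If{$M\ne\text{None}$ or $k=0$}
  \State \Return $M$
\EndIf
\State compute a GSP $\Pi$ of $I$
\For{$e\in\supp(\Pi)$}
  \State $M'\gets\textsc{Branch}(I^e,k-1)$
  \If{$M'\ne\text{None}$}
    \State \Return $M'\setminus\{e\}$
  \EndIf
\EndFor
\State \Return None
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:algorithm}
Let $I$ be an {\sc sf} instance with $n$ agents and total capacity $C$. A matching with the minimum number $k$ of blocking pairs can be found in $O(C^kn^2)$ time. Moreover, for any $j\ge0$, a near-feasible matching attaining $E_j(I)$ can be found in $O(C^jn^3)$ time.
\end{theorem}
\begin{proof}
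By Lemmas~\ref{lem:demote}(b) and~\ref{lem:recurrence} and induction on $k$, \textsc{Branch}$(I,k)$ returns a matching with at most $k$ blocking pairs if one exists, and returns None otherwise. Each call has at most $C$ children. So there are $O(C^k)$ calls, each taking $O(n^2)$ time apart from computing a GSP. For $k\ge1$, only $O(C^{k-1})$ calls compute a GSP, and each of these takes $O(n^3)=O(Cn^2)$ time because $C\ge n$. The total is $O(C^kn^2)$. Trying $k=0,1,\dots$ in turn adds a constant factor.

For $E_j(I)$, expand the recurrence to depth $j$ and run \NF{} at each of the $O(C^j)$ nodes. Take an output of least excess and transfer it back to $I$ by Lemma~\ref{lem:demote}(b).
\end{proof}

As $C<n^2$, this is never asymptotically worse than the bound $O(n^{2k+2})$ of \cite{Gl}. For bounded capacities it is $O(n^{k+2})$.

The second statement also complements Theorem~\ref{thm:savings}. In the first case of that theorem, adding all but $j\le q/2$ of the blocking pairs to the matching shows that $E_j(I)\le q-2j$. So any constant number of violations can be saved in polynomial time, whereas saving more than $q^\eps$ is {\sf NP}-hard.

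\subsection{A Lower Bound for Each Capacity Regime}

With capacities at most $n^\gamma$, our algorithm has up to $n^{1+\gamma}$ choices for each blocking pair. The next reduction makes use of that many choices.

\begin{theorem}
\label{thm:finegrained}
Fix integers $k,T,p\ge1$ and $0\le p'\le p$, and put $\gamma=p'/p$ and $\ell=(p+p')k$. Given an $N$-vertex graph $G_0$, one can construct in $O(N^{2p})$ time an {\sc sf} instance with $n=\Theta(N^p)$ agents, capacities at most $n^\gamma$ and exactly $2k$ odd cycles, such that:
\begin{itemize}
\item if $\cl(G_0)\ge\ell$, then some matching has exactly $k$ blocking pairs;
\item otherwise, every matching puts some agent in at least $T$ blocking pairs.
\end{itemize}
\end{theorem}
\begin{proof}
Split $\{1,\dots,\ell\}$ into $k$ blocks of size $p+p'$. Let $S_{2j-1}$ and $S_{2j}$ be the first $p$ and the last $p$ indices of block $j$. These two sets cover the block and share $p-p'$ indices. Put $q=2k$, and let the class $V_i$ consist of all maps $f:S_i\to V(G_0)$, labelled with $i$.

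For $i\ne i'$, join $f\in V_i$ and $g\in V_{i'}$ in $G$ if they agree on $S_i\cap S_{i'}$ and their union sends any two distinct indices to adjacent vertices of $G_0$. Let $V(H)=V(G)$, and join $f\in V_{2j-1}$ and $g\in V_{2j}$ in $H$ if they agree on $S_{2j-1}\cap S_{2j}$. Then $|V(G)|=2kN^p$ and $H$ is $N^{p'}$-regular. By \eqref{eq:size}, the instance $I(G,H,T)$ has $n=\Theta(N^p)$ agents and $n\ge N^p$. Its capacities are therefore at most $N^{p'}\le n^\gamma$. It can be written down in $O(n^2)$ time, and Lemma~\ref{lem:odd} counts its odd cycles.

Suppose that $G_0$ has a clique of size $\ell$, and enumerate it by $\{1,\dots,\ell\}$. Restricting this enumeration to the sets $S_i$ gives a clique of size $q$ in $G$ that is partitioned into edges of $H$. Lemma~\ref{lem:yes}(b) gives the required matching.

Conversely, suppose that some matching puts every agent in fewer than $T$ blocking pairs. Lemma~\ref{lem:no}, with $J=\{1,\dots,q\}$, gives a clique of $G$ with one map from each class. These maps agree wherever their domains overlap, so they define one map on $\{1,\dots,\ell\}$. Any two indices lie in $S_i\cup S_{i'}$ for some $i\ne i'$. The image is therefore a clique of size $\ell$ in $G_0$.
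\end{proof}

Let $\omega\ge2$ be the matrix multiplication exponent. The \emph{Clique hypothesis} (cf.\ \cite{ABV}) asserts that, for every fixed $\ell\ge3$ and $\eps>0$, cliques of size $\ell$ in $N$-vertex graphs cannot be detected in $O(N^{\omega\ell/3-\eps})$ time, nor by a combinatorial algorithm in $O(N^{\ell-\eps})$ time. As usual, ``combinatorial'' informally excludes fast matrix multiplication. Our reduction and Algorithm~\ref{alg:branch} are both combinatorial.

\begin{corollary}
\label{cor:exponent}
Fix a rational $\gamma\in[0,1]$, an integer $k\ge4$ and $\eps>0$. Consider deciding whether an {\sc sf} instance with capacities at most $n^\gamma$ has a matching with at most $k$ blocking pairs. This can be done in $O(n^{(1+\gamma)k+2})$ time. Under the Clique hypothesis, it cannot be done by a combinatorial algorithm in $O(n^{(1+\gamma)k-\eps})$ time, nor by any algorithm in $O(n^{\omega(1+\gamma)k/3-\eps})$ time.
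\end{corollary}
\begin{proof}
The upper bound is the running time of \textsc{Branch}$(I,k)$ with $C\le n^{1+\gamma}$. For the lower bounds, write $\gamma=p'/p$ and apply Theorem~\ref{thm:finegrained} with $T=k+1$. An $O(n^\sigma)$-time algorithm with $\sigma\ge2$ then detects cliques of size $\ell=p(1+\gamma)k$ in $O(N^{p\sigma})$ time. As $k\ge4$, both stated exponents are at least 2 for small $\eps$, and decreasing $\eps$ only strengthens the claim. Substituting them for $\sigma$ gives the clique exponents $\ell-p\eps$ and $\omega\ell/3-p\eps$.
\end{proof}

For $\gamma=1$, this shows that the algorithm of \cite{Gl} has the optimal combinatorial exponent up to an additive 2, under the hypothesis. The hypothesis also separates {\sc sf} from {\sc sr} with no restriction on the algorithm. For $k\ge7$, the exponent for {\sc sf} is at least $4k/3$, which exceeds our upper bound $k+2$ for {\sc sr}.

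\section{Conclusion and Future Directions}
\label{sec:conclusion}

We examined how far the two algorithmic results of \cite{Gl} extend. Table~\ref{tab:results} collects our bounds, from which we draw the following conclusions:
\begin{itemize}
\item unless ${\sf P}={\sf NP}$, \NF{} has the best constant approximation ratio for every price menu, and for relative changes with bounded capacities;
\item the menus that can be optimised exactly in polynomial time are, under the same assumption, just those for which \NF{} is already optimal;
\item the exponent of exact computation can be halved for bounded capacities, but under the Clique hypothesis no combinatorial algorithm lowers it by more than 2 for general capacities.
\end{itemize}

\begin{table}[htb]
\centering\small
\caption{Summary of results. Ratios hold for both the aggregate and the individual objective. Lower bounds on time are for combinatorial algorithms and fixed $k\ge4$, under the Clique hypothesis.}
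\label{tab:results}
\begin{tabular}{llll}
\toprule
Problem & Achievable & Hard & Reference\\
\midrule
Uniform prices, $\beta\le\alpha$ & exact & -- & Thm.~\ref{thm:prices}\\
Uniform prices, $\beta>\alpha$ & ratio $\beta/\alpha$ & $\beta/\alpha-\eps$ & Thm.~\ref{thm:prices}\\
Menu $P$ with $\rho(P)>1$ & ratio $\rho(P)$ & $\rho(P)-\eps$ & Thm.~\ref{thm:prices}\\
Relative changes, capacities $\le d$, $d\ge2$ & ratio $d$ & $d-\eps$ & Thm.~\ref{thm:relative}\\
Relative changes, any capacities & ratio $n-1$ & $(1-\eps)n$ & Thm.~\ref{thm:relative}\\
\midrule
$k$ blocking pairs, {\sc sr} & time $O(n^{k+2})$ & $O(n^{k-\eps})$ & Cor.~\ref{cor:exponent}\\
$k$ blocking pairs, {\sc sf} & time $O(n^{2k+2})$ \cite{Gl} & $O(n^{2k-\eps})$ & Cor.~\ref{cor:exponent}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

The approximation thresholds are exact, but the running-time bounds are not. An additive 2 remains in the exponent for combinatorial algorithms, and for arbitrary algorithms there is also a factor $\omega/3$. Our menus do not cover prices that depend on the rank of an entry. Finally, our {\sf NP}-hardness proofs use instances with many odd cycles, whereas the random instances tested in \cite{Gl} have at most four.

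\subsection{Future Research Directions}

Can fast matrix multiplication speed up the search for $k$ blocking pairs, as it does the search for cliques? The difficulty is that the candidates for each pair depend on the pairs chosen before it. It would also be interesting to know whether the bound $n^{1/2-\eps}$ in Theorem~\ref{thm:savings} can be made nearly linear, and whether some natural rank-dependent prices can be optimised efficiently.

\end{document}
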